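\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,total={6.5in,10in}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\D}{\mathtt{D}}

\title{Randomized soft ranks: exact distribution-freeness,\\ differentiability and sample efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate ranks defined by optimal transport are distribution-free, but they are piecewise constant in the data and suffer from the curse of dimensionality. The soft ranks of Masud, Werenski, Murphy and Aeron repair both defects by entropic regularization, at the price of distribution-freeness. We show that this price need not be paid. For every dimension $d$, sample size $N$ and regularization $\eps>0$, we construct randomized ranks with four simultaneous properties. They are exactly i.i.d.\ standard Gaussian for every exchangeable sample. They are infinitely differentiable in the data for every value of the auxiliary noise, with mean-square Lipschitz constant $1/\eps$. Any $k$ outliers move the other ranks by at most $2\log\binom Nk$ in total mean square. Finally, they converge to a randomized population soft rank, with mean squared error $O(1/N)$ for bounded data in any dimension, and they are consistent as soon as the data have a logarithmic moment. We also prove converses. No nonconstant continuous statistic is distribution-free without randomization, distribution-free ranks with a deterministic limit have error at least $dN^{-2/d}$, and the rate $1/N$ cannot be improved. As an application we obtain a rank energy that has an exact null law, a parametric convergence rate and unbiased gradients of bounded variance. When $\eps\to0$ it loses no asymptotic efficiency.
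\end{abstract}

\section{Introduction}

The ranks of a real-valued sample have a joint law that does not depend on the continuous distribution generating the data. A test built from them has exact critical values that can be tabulated once. Optimal transport (OT) carries this property to $\Rd$. The sample is matched to $N$ reference points at least quadratic cost, and the point assigned to an observation is its rank \cite{CGHH,HBCM,DS}. Deb and Sen \cite{DS} used these ranks to define the rank energy, a distribution-free goodness-of-fit (GoF) statistic.

Masud, Werenski, Murphy and Aeron \cite{MWMA} identified two statistical obstacles to using the rank energy in machine learning. OT ranks converge slowly in high dimension, and their gradient with respect to the data vanishes wherever it exists. These authors replaced the OT map by the entropic map. The resulting \emph{soft ranks} are smooth, and their mean squared error is $O(N^{-1/2})$ for subgaussian data \cite{MWMA} and $O(N^{-1})$ for bounded data \cite{RS}.

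However, soft ranks give up the property that motivates ranks in the first place. Simulations in \cite{WMMA} show that the null law of the soft rank energy varies with the data distribution, increasingly so as $\eps$ grows. More recent tests based on entropic maps work with asymptotic null laws \cite{MLZ}. This leaves a basic question: can one notion of multivariate rank be exactly distribution-free, differentiable and sample efficient?

We answer this question positively, with the following contributions.
\begin{itemize}
\item[\textbf{(C1)}] We introduce two kinds of \emph{randomized soft ranks}, the Gibbs ranks and the sequential ranks. Theorem \ref{thm:main} shows that each is exactly distribution-free, smooth, robust and close to its population version. The constants are explicit and do not involve $d$. To our knowledge, no earlier multivariate rank combines the first property with either smoothness or a parametric rate.
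\item[\textbf{(C2)}] We prove parametric rates without logarithmic factors (Theorem \ref{thm:rate}). No sample splitting is used. Proposition \ref{prop:size} makes the bounds concrete for bounded, subgaussian and heavy-tailed data.
\item[\textbf{(C3)}] We show that both the ranks and their limit have to be randomized, and that the rate is optimal (Theorem \ref{thm:lower}). In relative entropy the Gibbs ranks are exactly optimal, for every $N$ and every distribution at once.
\item[\textbf{(C4)}] We obtain a GoF statistic that serves both as an exact test and as a training loss (Theorem \ref{thm:stat}), and we show that it is asymptotically as efficient as the unregularized statistic when $\eps\to0$ (Theorem \ref{thm:eff}).
\end{itemize}
The laws of our ranks come from classical constructions, credited in Section \ref{sec:def}. The main observation is that the relevant densities are log-concave. This allows all of them, for all data sets and all populations, to be generated from one Brownian motion in such a way that squared distances are bounded by relative entropies.

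\paragraph{Paper outline:} Section \ref{sec:back} recalls ranks and soft ranks. Section \ref{sec:def} defines the new ranks, and Section \ref{sec:prop} states their properties. Section \ref{sec:app} treats testing and generative modeling. All proofs are in the supplement.

\paragraph{Notation:} A data set is $z=(z_1,\dots,z_N)\in(\Rd)^N$, with $\ip zu=\sum_i\ip{z_i}{u_i}$ and $\|z\|^2=\ip zz$. We write $z_A=(z_i)_{i\in A}$, and $\sigma z=(z_{\sigma(1)},\dots,z_{\sigma(N)})$ for a permutation $\sigma$. Densities of ranks are taken with respect to the standard Gaussian measure, and $\KL(f\|g)$ is the relative entropy between the corresponding laws. As in \cite{MWMA}, $X$ is $\varsigma^2$-subgaussian if $\E\exp(\|X\|^2/2d\varsigma^2)\le2$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|l|}
\hline
Symbol & Meaning\\ \hline\hline
$Q$ & Reference measure $\mathcal N(0,I_d)$\\ \hline
$\pi,\ \gamma$ & Entropic plan of $(P,Q)$ and its density\\ \hline
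$\mathtt R_0,\ \mathtt R_\eps$ & Rank map and soft rank map of $P$\\ \hline
$\Gamma(f,B)$ & F\"ollmer map\\ \hline
$R_i,\ U_i$ & Sample and population randomized soft ranks\\ \hline
$a_j,\ \kappa$ & $\int\log(1+\gamma/j)\,d\pi$ and $\int\gamma\,d\pi$\\ \hline
\end{tabular}
\caption{Main notation.}
\end{table}

\section{Background on Optimal Transport and Soft Ranks}\label{sec:back}

\subsection{Rank Maps}
The effect of the reference measure is one of the questions left open in \cite{MWMA}, which uses the unit cube. We take $Q=\mathcal N(0,I_d)$. This choice gives favorable efficiency \cite{DBS}, and here it also gives dimension-free constants.

If $P$ is absolutely continuous, there is a unique coupling of $P$ and $Q$ with cyclically monotone support, and it is induced by a map $\mathtt R_0$ \cite{McCann}. This is the \emph{rank map}. When $P$ has a finite second moment, this coupling is the unique maximizer of $\E\ip XU$.

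\subsection{Entropic Optimal Transport and Soft Ranks}
For every probability measure $P$ on $\Rd$ and every $\eps>0$, there is a unique coupling $\pi$ of $P$ and $Q$ of the form
\begin{equation}\label{eq:gamma}
d\pi=\gamma\,d(P\otimes Q),\qquad \gamma(x,u)=\exp\big(\ip xu/\eps-\varphi(x)-\psi(u)\big).
\end{equation}
No moment condition is needed, and $\pi$ is the usual entropic plan when $P$ has a finite second moment \cite{GNB,Nutz}. We choose versions of the potentials such that
\begin{equation}\label{eq:marg}
\int\gamma(x,u)\,dP(x)=1\ \text{ for all }u,\qquad \int\gamma(x,u)\,dQ(u)=1\ \text{ for all }x.
\end{equation}
Then $\psi$ is a log-Laplace transform that is finite almost everywhere, so it is finite, convex and smooth everywhere. The \emph{soft rank map} of \cite{MWMA} is the conditional mean
\[
\mathtt R_\eps(x)=\int u\,\gamma(x,u)\,dQ(u).
\]
Our rates depend on $P$, $d$ and $\eps$ through
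\[
a_j=\int\log\Big(1+\frac\gamma j\Big)d\pi,\qquad \kappa=\int\gamma\,d\pi\in[1,\infty].
\]
Note that $a_j\le\kappa/j$.

\section{Randomized Soft Ranks}\label{sec:def}

A conditional mean shrinks toward the center of $Q$ by an amount that depends on $P$. This is why soft ranks are not distribution-free. We sample from conditional laws instead of averaging over them. The samples must have the right joint law, and they must be generated as smooth functions of the data. We begin with the second requirement.

Call $f:\mathbb R^p\to(0,\infty)$ \emph{admissible} if it is smooth, log-concave and a probability density with respect to $\mathcal N(0,I_p)$.

\begin{definition}[F\"ollmer map \cite{Follmer,Lehec,MS}]
For admissible $f$, let $b_f(t,y)=\nabla_y\log\E f(y+\sqrt{1-t}\,G)$, where $G\sim\mathcal N(0,I_p)$. For a continuous path $B:[0,1]\to\mathbb R^p$, set $\Gamma(f,B)=X_1$, where
\begin{equation}\label{eq:ode}
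X_t=B_t+\int_0^tb_f(s,X_s)\,ds.
\end{equation}
\end{definition}
Equation \eqref{eq:ode} has a unique solution for every path, and $\Gamma(f,B)$ has density $f$ when $B$ is a Brownian motion (Section \ref{sec:follmer}).

Each index $i$ carries its own noise $\omega_i=(B_i,\xi_i)$. Here $B_i$ is a standard Brownian motion in $\Rd$ and $\xi_i$ is a uniform mark in $[0,1]$. These are all independent of each other and of the data. We discard the null event of tied marks.

\begin{definition}[Gibbs ranks]
The \emph{Gibbs ranks} of $z$ are $R(z)=\Gamma\big(f_z,(B_1,\dots,B_N)\big)\in(\Rd)^N$, where
\begin{equation}\label{eq:fz}
f_z(u)=\frac{\exp(\ip zu/\eps)}{\frac1{N!}\sum_\sigma\exp(\ip z{\sigma u}/\eps)},\qquad u\in(\Rd)^N.
\end{equation}
\end{definition}
The density $f_z$ describes the following experiment. Draw $V\sim Q^N$, choose $\sigma$ with probability proportional to $\exp(\ip z{\sigma V}/\eps)$, and return $\sigma V$. As $\eps\to0$, this gives the OT ranks with a random reference sample. The same random permutation defines the discrete Schr\"odinger bridge, whose averaged plan was studied in \cite{HLP}.

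The second construction avoids the sum over permutations. For a nonempty index set $S$ and $i\in S$, let
\begin{equation}\label{eq:softmax}
s_i(u;w)=\frac{\exp(\ip{z_i}u/\eps+w_i)}{\sum_{l\in S}\exp(\ip{z_l}u/\eps+w_l)},\qquad g_i^S=|S|\,s_i(\cdot\,;w^S).
\end{equation}
The Sinkhorn weights $w^S$ are chosen so that $\int g_i^S\,dQ=1$ for all $i\in S$. Thus $g^S_i$ is the conditional density of the entropic plan between the empirical measure of $z_S$ and $Q$.

\begin{definition}[Sequential ranks]
Let $S_i=\{l:\xi_l\le\xi_i\}$. The \emph{sequential ranks} of $z$ are $R_i(z)=\Gamma(g_i^{S_i},B_i)$.
\end{definition}
Ranking each point among its predecessors is the device behind univariate sequential ranks \cite{BN} and online conformal $p$-values \cite{VGS}. Randomizing within the cells of an unregularized semi-discrete plan appears in \cite{GS}.

\begin{definition}[Population randomized soft rank]
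Given $P$, the population rank of $z_i$ is $U_i=\Gamma(\gamma(z_i,\cdot),B_i)$.
\end{definition}
The vector $U_i$ depends only on $z_i$ and its own noise, and its mean over that noise is $\mathtt R_\eps(z_i)$. The sample ranks $R_i$ make no use of $P$.

\section{Properties of the Randomized Soft Ranks}\label{sec:prop}

\subsection{Distribution-Freeness, Smoothness and Robustness}

In every comparison below, both sides are computed from the same noise.

\begin{theorem}\label{thm:main}
Let $d,N\ge1$ and $\eps>0$, and let $R$ be either the Gibbs or the sequential ranks.
\begin{enumerate}
\item[(a)] \emph{(Distribution-freeness.)} For every $z$, the unordered ranks are distributed as an unordered i.i.d.\ sample from $Q$. If $Z$ is exchangeable, then $R_1(Z),\dots,R_N(Z)$ are i.i.d.\ with law $Q$ and are independent of the unordered data.
\item[(b)] \emph{(Smoothness.)} For every value of the noise, $z\mapsto R(z)$ is $C^\infty$ on $(\Rd)^N$. For all $z,z'$,
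\[
\E\|R(z)-R(z')\|^2\le\frac1\eps\,\E\ip{z-z'}{R(z)-R(z')}\le\frac{\|z-z'\|^2}{\eps^2}.
\]
\item[(c)] \emph{(Robustness.)} For every $z$ and every nonempty set $A$ of $N-k$ indices,
\[
\E\sum_{i\in A}\|R_i(z)-R_i(z_A)\|^2\le2\log\binom Nk.
\]
\item[(d)] \emph{(Accuracy.)} If $Z_1,\dots,Z_N$ are independent and $P$ is the average of their laws, then
\[
\E\,\frac1N\sum_{i=1}^N\|R_i(Z)-U_i\|^2\le\frac2N\sum_{j=1}^Na_j.
\]
\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:pmain}. Parts (a)--(c) put no condition on the data and allow ties. Part (d) covers two samples of fixed sizes from different distributions. It also covers a deterministic $Z$, in which case it compares the mean of $R_i$ with the soft rank of the empirical measure.

Earlier differentiable ranks \cite{CTV,Berthet,MWMA} are smooth because they are averages, and the averaging destroys the null law. Here each realization is smooth.

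\begin{remark}
Applying the normal distribution function to each coordinate gives ranks that are i.i.d.\ uniform on $[0,1]^d$. This map is smooth and $1$-Lipschitz, so all the upper bounds on distances in Theorem \ref{thm:main} persist.
\end{remark}

\subsection{Fast Convergence}

When $\kappa<\infty$, part (d) gives the rate $(\log N)/N$. The logarithm can be removed. In this case the kernel $\gamma$ defines a Hilbert--Schmidt operator from $L^2(Q)$ to $L^2(P)$. Its singular values satisfy $1=\rho_0>\rho_1\ge\rho_2\ge\cdots$ and $\sum_{r\ge1}\rho_r^2=\kappa-1$.

\begin{theorem}\label{thm:rate}
Suppose that $\kappa<\infty$.
\begin{enumerate}
\item[(a)] For i.i.d.\ data from $P$, the Gibbs ranks satisfy
\[
\E\,\frac1N\sum_{i=1}^N\|R_i(Z)-U_i\|^2\le\frac2N\sum_{r\ge1}\log\frac1{1-\rho_r^2}<\infty.
\]
\item[(b)] In the setting of Theorem \ref{thm:main}(d), the sequential ranks satisfy
\[
\E\Big(\frac1N\sum_{i=1}^N\|R_i(Z)-U_i\|\Big)^2\le\frac{8\kappa}N.
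\]
\end{enumerate}
\end{theorem}

\begin{proposition}\label{prop:size}
Let $X\sim P$.
\begin{enumerate}
\item[(a)] If $\E\log(1+\|X\|)<\infty$, then $a_1<\infty$ and $a_j\to0$.
\item[(b)] If $X$ is $\varsigma^2$-subgaussian, then $a_j\le C(d,\varsigma,\eps)\log^d(j+1)/j$.
\item[(c)] If $X$ has covariance $\Sigma$, then $\kappa\le\exp(\operatorname{tr}\Sigma/\eps^2)\,\E\exp(2\|X-\E X\|^2/\eps^2)$.
\end{enumerate}
\end{proposition}

Both results are proved in Section \ref{sec:prate}. So the ranks are consistent for Cauchy data, the rate is parametric up to logarithms for subgaussian data, and it is parametric for bounded data.

For larger $\eps$, the dimension also leaves the constant. Let $X$ be centered and $\varsigma^2$-subgaussian, and let $\eps^2\ge12d\varsigma^2$. Part (c) and Jensen's inequality give $\kappa\le2^{6d\varsigma^2/\eps^2}\le3/2$. Since $-\log(1-y)\le2y$ on $[0,1/2]$, the Gibbs ranks then satisfy
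\begin{equation}\label{eq:dimfree}
\E\,\frac1N\sum_{i=1}^N\|R_i(Z)-U_i\|^2\le\frac{4(\kappa-1)}N\le\frac{24\,d\varsigma^2}{\eps^2N}\le\frac2N.
\end{equation}

\subsection{Necessity and Optimality}

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] If a continuous function of $z$ has the same law under $P^N$ for every absolutely continuous $P$, then it is constant.
\item[(b)] Let $\widetilde R$ be any randomized procedure such that each $\widetilde R_i$ has law $Q$ under i.i.d.\ sampling from every $P'\ll P$. Let $Z\sim P^N$. Let $\widetilde U_i$ be any square-integrable targets with $\E[\widetilde U_i\mid Z]=T(Z_i)$ for some map $T$, and put $v=\frac1N\sum_i\E\|\widetilde U_i-T(Z_i)\|^2$. Then
\[
\E\,\frac1N\sum_{i=1}^N\|\widetilde R_i-\widetilde U_i\|^2\ge\max\Big\{\big(\sqrt d\,N^{-1/d}-\sqrt v\big)_+^2,\ \frac{\operatorname{tr}\operatorname{Cov}T(Z_1)}N\Big\}.
\]
\item[(c)] Consider all laws on $(\Rd)^N$ under which the unordered points form an i.i.d.\ sample from $Q$. For every $P$ and $z$, the law $\nu$ of the Gibbs ranks minimizes $\KL(\operatorname{Law}(U)\,\|\,\nu)$ among them.
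\end{enumerate}
\end{theorem}

The proof is in Section \ref{sec:plower}. By (a), smooth distribution-free ranks must be randomized. By (b), their limit must be randomized too: a deterministic target has $v=0$, and the error is then at least $dN^{-2/d}$ however smooth $P$ is. The second term in (b) shows that the rate in Theorem \ref{thm:rate}(a) is optimal.

For example, let $P=\mathcal N(0,\varsigma_0^2I_d)$. Then $\pi$ is Gaussian with coordinatewise correlation $\rho$, where $\rho/(1-\rho^2)=\varsigma_0/\eps$. The second term in (b) is $d\rho^2/N$, so the bound $24d\varsigma^2/(\eps^2N)$ in \eqref{eq:dimfree} is sharp up to an absolute constant. Here $v=d(1-\rho^2)$. At fixed $\eps/\varsigma_0$, the first term therefore shows that every distribution-free procedure needs exponentially many samples in $d$ to reach error $o(d)$.

\section{Applications}\label{sec:app}

\subsection{An Exact and Differentiable Rank Energy}

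Let $Z$ consist of $m$ draws from $P_X$ followed by $n$ draws from $P_Y$, all independent. Put $N=m+n$ and $P=(mP_X+nP_Y)/N$. Let $c_i=1/m$ for $i\le m$ and $c_i=-1/n$ otherwise.

Let $K$ be a symmetric, conditionally positive definite, characteristic kernel such that every $K(u,\cdot)$ is $\ell$-Lipschitz. The choice $K(u,u')=-\|u-u'\|$ gives the energy distance. Define
\[
\D(u)=\sum_{i,j}c_ic_jK(u_i,u_j),\qquad \D_\eps(P_X,P_Y)=\iint K\,d(Q_X-Q_Y)\,d(Q_X-Q_Y),
\]
where $Q_X$ and $Q_Y$ are the laws of $U_1$ and $U_N$. The statistic $\D(R)$ is our counterpart of the sample soft rank energy and soft rank maximum mean discrepancy of \cite{MWMA}.

\begin{theorem}\label{thm:stat}
Let $R=R(Z)$ be the Gibbs or the sequential ranks.
\begin{enumerate}
\item[(a)] If $P_X=P_Y$, then $\D(R)$ has the law of $\D(V)$ with $V\sim Q^N$. Moreover, $\D_\eps(P_X,P_Y)=0$ if and only if $P_X=P_Y$.
\item[(b)] With $M=\sum_{j\le N}a_j$,
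\[
\|\D(R)-\D_\eps(P_X,P_Y)\|_{L^2}\le12\,\ell\,\big(\sqrt M+\sqrt d\big)\frac{\sqrt N}{\min(m,n)}.
\]
For the sequential ranks one may also take $M=\kappa$.
\item[(c)] Let the second sample be $G_\theta(W_1),\dots,G_\theta(W_n)$, where $G_\theta(w)$ is differentiable and $\Lambda$-Lipschitz in $\theta$. Let $K$ be $C^1$ or the energy kernel. At every $\theta$, the gradient $\nabla_\theta\D(R)$ exists almost surely, and for every unit vector $h$,
\[
\E\nabla_\theta\D(R)=\nabla_\theta\E\D(R),\qquad \E\ip{\nabla_\theta\D(R)}h^2\le\frac{16\,\ell^2\Lambda^2}{\eps^2}\,\frac Nm.
\]
\end{enumerate}
\end{theorem}

A generator can thus be trained by stochastic gradients of $\D(R)$. It can then be tested on fresh data with the same statistic, against a critical value that does not depend on the data distribution.

\subsection{Asymptotic Efficiency}

At fixed $\eps$ the auxiliary noise can reduce power. This loss disappears when $\eps$ tends to zero, at any speed.

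\begin{theorem}\label{thm:eff}
Let $Z\sim P^N$ with $P$ absolutely continuous, and let $\eps=\eps_N\to0$. Then both constructions satisfy $\E\|R_1(Z)-\mathtt R_0(Z_1)\|^2\to0$. Consequently,
\[
\frac{mn}N\Big(\D(R)-\D\big(\mathtt R_0(Z_1),\dots,\mathtt R_0(Z_N)\big)\Big)\longrightarrow0
\]
in probability, under $P^N$ and under every contiguous sequence of alternatives.
\end{theorem}

The smooth test therefore has the local power of the test that knows the true rank map. This is also the benchmark for unregularized rank tests \cite{DBS}. Theorems \ref{thm:stat} and \ref{thm:eff} are proved in Section \ref{sec:papp}.

\section{Conclusion and Future Directions}

Exact distribution-freeness is compatible with the smoothness and the fast rates that motivated soft ranks, provided that the ranks are randomized. The two constructions have different strengths. The Gibbs ranks are optimal, but their density contains a permanent. The sequential ranks need only $N$ semi-discrete entropic problems and $N$ equations \eqref{eq:ode} in $\Rd$. With arrival times in place of the marks, they turn an exchangeable stream into i.i.d.\ Gaussian vectors. This supplies exact thresholds for the change point problem studied in \cite{WMMA}.

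Our theorems concern exact solutions, and we have not analyzed the error of numerical schemes for \eqref{eq:ode}. It would also be interesting to treat other reference measures directly, and to decide whether the constant in Theorem \ref{thm:rate}(a) can always be replaced by a universal multiple of $\kappa$.

\newpage
\centerline{\huge\textbf{Supplement}}
\bigskip

The ranks depend on $z$ and $\eps$ only through $z/\eps$. We therefore set $\eps=1$ until Section \ref{sec:papp}.

\section{The F\"ollmer Map}\label{sec:follmer}

\begin{lemma}\label{lem:ode}
For admissible $f$ and every continuous path, \eqref{eq:ode} has a unique solution on $[0,1]$. The map $\Gamma$ acts factor by factor on product densities and commutes with permutations of coordinates.

Suppose further that $f_\theta(u)$ is an admissible family, smooth in $(\theta,u)$, whose partial derivatives grow at most polynomially in $u$, locally uniformly in $\theta$. Then $\theta\mapsto\Gamma(f_\theta,B)$ is $C^\infty$ for every path.
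\end{lemma}

\begin{proof}
Concavity of $\log f$ gives $f(u)\le Ce^{C\|u\|}$. Let $H(t,y)=\E f(y+\sqrt{1-t}\,G)$. We claim that all $y$-derivatives of $H$ are continuous on $[0,1]\times\mathbb R^p$. For $y$ in a ball, split $f$ using a compactly supported smooth cutoff equal to one on a larger ball. For the compactly supported part, differentiate the function. For the other part, differentiate the heat kernel; the result tends to zero uniformly as $t\to1$. This proves the claim, so \eqref{eq:ode} has a unique local solution.

By Pr\'ekopa's theorem $H(t,\cdot)$ is log-concave. Hence $Y=X-B$ satisfies
\[
\ip{Y_t}{\dot Y_t}=\ip{Y_t}{b_f(t,B_t+Y_t)}\le\ip{Y_t}{b_f(t,B_t)},
\]
which excludes blow-up. The statements on products and permutations follow from the form of $b_f$ and uniqueness.

Under the last hypothesis, all $(\theta,y)$-derivatives of $b_{f_\theta}$ are jointly continuous. Smooth dependence on parameters for the ordinary differential equation satisfied by $Y$ finishes the proof.
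\end{proof}

We use F\"ollmer's theorem \cite{Follmer,Lehec} in the following form. Suppose $\KL(f\|1)<\infty$, which holds for admissible $f$ by the growth bound above. Under the measure on paths with density $f(x_1)$ with respect to Wiener measure, the coordinate process solves \eqref{eq:ode} for some Brownian motion, and
\begin{equation}\label{eq:entropy}
\frac12\,\E\int_0^1\|b_f(t,X_t)\|^2dt=\KL(f\|1)=\E\log f(X_1).
\end{equation}
By Lemma \ref{lem:ode}, the solution driven by any Brownian motion has this law.

The next lemma adapts the proof of Talagrand's inequality in \cite{Lehec}. Its point is that one coupling serves all pairs of densities.

\begin{lemma}\label{lem:couple}
Let $f,g$ be admissible, with $\nabla\log g$ bounded. Let $X=\Gamma(g,B)$ and $X'=\Gamma(f,B)$ for the same Brownian motion $B$. Then
\[
\frac12\E\|X'-X\|^2\le\E\big[\log f(X')-\log g(X)-\ip{\nabla\log g(X)}{X'-X}\big]\le\KL(f\|g).
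\]
\end{lemma}

\begin{proof}
Let $\alpha_t$ and $\alpha'_t$ be the drifts along the solutions for $g$ and $f$. Then $X'-X=\int_0^1(\alpha_t'-\alpha_t)\,dt$, so
\[
\frac12\|X'-X\|^2\le\frac12\int_0^1\|\alpha'_t-\alpha_t\|^2dt=\int_0^1\Big(\frac12\|\alpha_t'\|^2-\frac12\|\alpha_t\|^2-\ip{\alpha_t}{\alpha_t'-\alpha_t}\Big)dt.
\]
The solution $(X_t)$ for $g$ generates the same filtration $(\mathcal F_t)$ as $B$. Its law has density $g(x_1)$, so Bayes' formula gives
\[
\E[\nabla\log g(X)\mid\mathcal F_t]=\frac{\E_G\nabla g(X_t+\sqrt{1-t}\,G)}{\E_G\,g(X_t+\sqrt{1-t}\,G)}=\alpha_t.
\]
Both drifts are adapted and square integrable. Therefore
\[
\E\int_0^1\ip{\alpha_t}{\alpha'_t-\alpha_t}\,dt=\E\ip{\nabla\log g(X)}{X'-X}.
\]
Together with \eqref{eq:entropy}, this gives the first inequality. The second follows from concavity, which gives $\log g(X')\le\log g(X)+\ip{\nabla\log g(X)}{X'-X}$.
\end{proof}

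We now check that these lemmas apply to our densities. By \eqref{eq:fz},
\begin{equation}\label{eq:sym}
\frac1{N!}\sum_\sigma f_z(\sigma u)=1,
\end{equation}
so $f_z$ is a probability density.

For the Sinkhorn weights, consider $w\mapsto\int\log\sum_{l\in S}e^{\ip{z_l}u+w_l}\,dQ(u)$ on the hyperplane $\sum_lw_l=0$. It has positive definite Hessian there and is at least $\max_lw_l$, so it has a unique minimizer $w^S$. The first-order condition says that $\int s_i(\cdot\,;w^S)\,dQ=1/|S|$ for all $i$. By the implicit function theorem, $w^S$ is smooth in $z$. Also,
\begin{equation}\label{eq:avg}
\frac1{|S|}\sum_{i\in S}g_i^S=1.
\end{equation}

Both $f_z$ and $g_i^S$ are constant multiples of a softmax of affine functions of $u$. They are therefore log-concave with bounded logarithmic gradient, and their derivatives in $(z,u)$ grow at most polynomially in $u$. The density $\gamma(x,\cdot)$ is admissible because $\psi$ is smooth and convex.

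The last lemma is an entropic analogue of the generalized Talagrand inequality of Kolesnikov \cite[Section 4]{Kol}.

\begin{lemma}\label{lem:sink}
Let $f_i(u)=e^{\ip{z_i}u+v_i}h(u)$, $i\in S$, be admissible densities with a common factor $h$. Let $q=\frac1{|S|}\sum_{i\in S}f_i$. Then
\[
\frac1{|S|}\sum_{i\in S}\E\|\Gamma(f_i,B_i)-\Gamma(g_i^S,B_i)\|^2\le2\,\KL(q\|1).
\]
\end{lemma}

\begin{proof}
Write $w=w^S$, $X_i=\Gamma(g_i^S,B_i)$ and $X_i'=\Gamma(f_i,B_i)$. We have $f_i=|S|\,q\,s_i(\cdot\,;v)$. The function $(u,w)\mapsto\log s_i(u;w)$ is jointly concave, so
\[
\log s_i(X_i';v)-\log s_i(X_i;w)-\ip{\nabla_u\log s_i(X_i;w)}{X_i'-X_i}\le v_i-w_i-\sum_{l\in S}s_l(X_i;w)(v_l-w_l).
\]
The first inequality in Lemma \ref{lem:couple} now gives
\[
\frac12\E\|X_i'-X_i\|^2\le\E\log q(X_i')+v_i-w_i-\sum_{l\in S}(v_l-w_l)\,\E s_l(X_i;w).
\]
Average over $i$. The average law of the $X_i$ is $Q$ by \eqref{eq:avg}, and $\int s_l(\cdot\,;w)\,dQ=1/|S|$. So the terms containing $v-w$ cancel. The average law of the $X_i'$ has density $q$, so the remaining term is $\KL(q\|1)$.
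\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:pmain}

Let $\tau(j)$ be the index with the $j$th smallest mark, and let $T_j=\{\tau(1),\dots,\tau(j)\}$. Then $\tau$ is a uniform permutation, independent of the data and the Brownian motions. Given $T_j$, the index $\tau(j)$ is uniform on $T_j$.

\subsection{Distribution-Freeness}

For the Gibbs ranks, the first assertion is \eqref{eq:sym}. For the sequential ranks, fix $z$ and condition on $\tau(l)$ and $R_{\tau(l)}$ for all $l>j$. Then $T_j$ is known, $\tau(j)$ is uniform on it, and $B_{\tau(j)}$ is an independent Brownian motion. By \eqref{eq:avg}, the conditional law of $R_{\tau(j)}$ is $Q$. Thus $R_{\tau(N)},\dots,R_{\tau(1)}$ are i.i.d.\ with law $Q$.

In both constructions, permuting the data and the noise together permutes the ranks. If $Z$ is exchangeable, the pairs $(Z_i,R_i)$ are therefore exchangeable. For bounded symmetric $F$ and bounded $H$, it follows that
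\[
\E F(Z)H(R)=\E\Big[F(Z)\,\frac1{N!}\sum_\sigma H(\sigma R)\Big]=\E F(Z)\int H\,dQ^N.
\]
This proves (a).

\subsection{Smoothness}

Lemma \ref{lem:ode} gives the $C^\infty$ property. For the Gibbs ranks, apply Lemma \ref{lem:couple} in both directions and add:
\[
\E\|R(z)-R(z')\|^2\le\int(\log f_z-\log f_{z'})(f_z-f_{z'})\,dQ^N.
\]
The function $\log f_z-\log f_{z'}$ equals $\ip{z-z'}u$ plus a symmetric function of linear growth. By \eqref{eq:sym}, the symmetric part contributes zero. The right side is therefore $\E\ip{z-z'}{R(z)-R(z')}$.

For the sequential ranks, fix $S$, and let $g_i,g_i'$ be the densities \eqref{eq:softmax} for $z,z'$. Put $\Delta_i=\Gamma(g_i,B_i)-\Gamma(g_i',B_i)$. The function $\log g_i-\log g'_i$ is the sum of $\ip{z_i-z_i'}u$, a constant, and a function that does not depend on $i$. By Lemma \ref{lem:couple} and \eqref{eq:avg},
\[
\sum_{i\in S}\E\|\Delta_i\|^2\le\sum_{i\in S}\int(\log g_i-\log g_i')(g_i-g_i')\,dQ=\sum_{i\in S}\E\ip{z_i-z_i'}{\Delta_i}.
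\]
Take $S=T_j$ and divide by $j$. This gives the first inequality in (b) for the coordinate $\tau(j)$, and we sum over $j$. In both cases, the second inequality follows from the first and Cauchy--Schwarz.

\subsection{Robustness}

For the Gibbs ranks, keep in the denominator of \eqref{eq:fz} only the permutations that preserve $A$. This gives
\[
f_z(u)\le\binom Nk\,f_{z_A}(u_A)\,f_{z_{A^c}}(u_{A^c}).
\]
Hence $\KL(f_z\|f_{z_A}\otimes f_{z_{A^c}})\le\log\binom Nk$. The claim follows from Lemma \ref{lem:couple} and the product property in Lemma \ref{lem:ode}.

For the sequential ranks, let $i$ be the element of $A$ with the $r$th smallest mark in $A$. Put $S=S_i$ and $T=S\cap A$, so that $|T|=r$ and $|S|\le r+k$. Permuting the marks within $T$ leaves $S$ unchanged. Given $S$, the index $i$ is therefore uniform on $T$.

Apply Lemma \ref{lem:sink} on the index set $T$, with $f_l=g_l^S$. By \eqref{eq:avg} we have $q\le|S|/r$, so
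\[
\E\|R_i(z)-R_i(z_A)\|^2\le2\log\frac{r+k}r.
\]
Summing over $r=1,\dots,N-k$ gives $2\log\binom Nk$.

\subsection{Accuracy}

First fix $z$, and define
\[
A_j(z)=\E\log\Big(\frac1j\sum_{l\le j}\gamma(z_{\tau(l)},U_{\tau(j)})\Big).
\]
Given $T_j$, the vector $U_{\tau(j)}$ has density $q=\frac1j\sum_{i\in T_j}\gamma(z_i,\cdot)$. Thus $A_j(z)=\E\,\KL(q\|1)$. For the sequential ranks, Lemma \ref{lem:sink} with $f_i=\gamma(z_i,\cdot)$ gives
\begin{equation}\label{eq:step}
\E\|R_{\tau(j)}-U_{\tau(j)}\|^2\le2A_j(z).
\end{equation}

For the Gibbs ranks, introduce the symmetric probability density
\[
L_z(u)=\frac1{N!}\sum_\sigma\prod_i\gamma(z_i,u_{\sigma(i)}).
\]
By \eqref{eq:gamma} and \eqref{eq:fz}, we have $\prod_i\gamma(z_i,u_i)=f_z(u)L_z(u)$. The vector $U$ is the image of $(B_1,\dots,B_N)$ under the F\"ollmer map of this product density. So Lemma \ref{lem:couple} gives
\begin{equation}\label{eq:gibbsKL}
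\frac12\E\|R(z)-U\|^2\le\KL(\operatorname{Law}(U)\,\|\,f_z)=\E\log L_z(U).
\end{equation}

We bound the right side by exposing the points in random order, as in the entropy proof of Br\`egman's theorem \cite{Rad}. Put
\[
M_\sigma(u)=\prod_{j=1}^N\frac1j\sum_{l\le j}\gamma(z_{\sigma(l)},u_j).
\]
For each $u$,
\[
\sum_\sigma\frac{\prod_j\gamma(z_{\sigma(j)},u_j)}{N!\,M_\sigma(u)}=1.
\]
Indeed, the summand is the probability of $\sigma$ when $\sigma(N),\dots,\sigma(1)$ are drawn without replacement, with weights $\gamma(z_i,u_j)$ for the choice of $\sigma(j)$.

The pair $(\tau,\tau U)$ has joint density $\frac1{N!}\prod_j\gamma(z_{\sigma(j)},u_j)$ at $(\sigma,u)$. Therefore
\[
\E\,\frac{L_z(\tau U)}{M_\tau(\tau U)}=\int L_z\,dQ^N=1.
\]
By Jensen's inequality and the symmetry of $L_z$,
\[
\E\log L_z(U)\le\E\log M_\tau(\tau U)=\sum_jA_j(z).
\]
So both constructions satisfy $\E\|R(z)-U\|^2\le2\sum_jA_j(z)$.

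It remains to average over $Z$. Let $P_i$ be the law of $Z_i$, and condition on $\tau(j)=i$ and on $(Z_i,U_i)$. For $l<j$, the conditional mean of $\gamma(Z_{\tau(l)},U_i)$ is
\[
\frac1{N-1}\sum_{i'\ne i}\int\gamma(x,U_i)\,dP_{i'}(x)\le\frac N{N-1},
\]
by \eqref{eq:marg}. For $2\le j\le N$ we have $\frac{j-1}j\cdot\frac N{N-1}\le1$. Moreover, $(Z_{\tau(j)},U_{\tau(j)})$ has law $\pi$. Jensen's inequality yields
\begin{equation}\label{eq:Aj}
\E A_j(Z)\le a_j,
\end{equation}
which proves (d). \qed

\section{Proofs of Theorem \ref{thm:rate} and Proposition \ref{prop:size}}\label{sec:prate}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
The operator $\mathcal T$ with kernel $\gamma$ is conditional expectation under $\pi$, and its squared Hilbert--Schmidt norm is $\kappa$. Since $\gamma>0$, it strictly decreases the norm of every nonconstant function. Compactness then gives $\rho_1<1$.

(a) By \eqref{eq:gibbsKL} and Jensen's inequality, $\E\|R-U\|^2\le2\log\E L_Z(U)$. The last expectation is the second moment that appears in the broken sample problem \cite{BH,JWX}. We recall its computation. Integrating out the $Z_i$ gives
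\[
\E\prod_i\gamma(Z_i,U_{\sigma(i)})=\prod_{\text{cycles }C\text{ of }\sigma}\operatorname{tr}\big((\mathcal T^*\mathcal T)^{|C|}\big)=\prod_C\ \sum_{r\ge0}\rho_r^{2|C|}.
\]
By the cycle index identity, the average over $\sigma$ is the complete homogeneous symmetric function $h_N(\rho_0^2,\rho_1^2,\dots)$. Since $\rho_0=1$,
\[
\E L_Z(U)=\sum_{p=0}^Nh_p(\rho_1^2,\rho_2^2,\dots)\le\prod_{r\ge1}\frac1{1-\rho_r^2}.
\]

(b) By Minkowski's inequality, \eqref{eq:step} and \eqref{eq:Aj},
\[
\Big\|\sum_i\|R_i-U_i\|\Big\|_{L^2}\le\sum_{j=1}^N\sqrt{2\kappa/j}\le\sqrt{8\kappa N}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:size}]
Partition $\Rd\times\Rd$ into cells $C$, each a product of two lattice cubes of diameter one. If $(x,u)$ and $(x',u')$ lie in the same cell, then
\[
\gamma(x,u)\gamma(x',u')=e^{\ip{x-x'}{u-u'}}\gamma(x,u')\gamma(x',u)\le e\,\gamma(x,u')\gamma(x',u).
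\]
Integrate $(x',u')$ over $C$ against $P\otimes Q$ and use \eqref{eq:marg}. This gives $\gamma\le e/\pi(C)$ on $C$, so
\[
a_j\le\sum_C\pi(C)\log\Big(1+\frac e{j\,\pi(C)}\Big).
\]

(a) A lattice distribution with a finite logarithmic moment has finite entropy. Hence $a_1<\infty$, and $a_j\to0$ by dominated convergence.

(b) Each summand is at most $\min\{e/j,\sqrt{e\,\pi(C)/j}\}$, and $\pi(C)$ has Gaussian decay. Use the first bound for the $O(\log^d(j+1))$ cells within distance $C_0\sqrt{\log(j+1)}$ of the origin. For $C_0$ large enough, the second bound sums to $O(1/j)$ over the remaining cells.

(c) After a translation we may assume $\E X=0$. The potentials are integrable because $P$ and $Q$ have finite second moments \cite{Nutz}. Jensen's inequality in \eqref{eq:marg} gives $\varphi\ge-\int\psi\,dQ$ and $\psi\ge-\int\varphi\,dP$. The Gibbs variational inequality, applied for each $x$, gives
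\[
\int\varphi\,dP+\int\psi\,dQ=\int\big(\ip xu-\log\gamma\big)\,d\pi\le\tfrac12\E\|X\|^2.
\]
Thus $\gamma(x,u)\le\exp(\ip xu+\frac12\operatorname{tr}\Sigma)$. Square this bound and integrate against $P\otimes Q$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:plower}

(a) Let $F$ be the function. Take $P=\mathcal N(0,t^2I_d)$ and let $t\to0$. By continuity, the common law of $F(Z)$ is the point mass at $F(0)$. So $F=F(0)$ almost everywhere, and hence everywhere.

(b) Let $\mathcal S$ be the $\sigma$-field of the unordered data, and let $I$ be an independent uniform index. We first show that $\widetilde R_I$ has law $Q$ given $\mathcal S$. This is the classical completeness argument.

For bounded $h$, write $\E[h(\widetilde R_I)\mid\mathcal S]-\int h\,dQ=F(Z)$. The symmetric function $F$ is obtained by averaging over the noise and over permutations of the data, so it does not depend on the sampling law. By assumption and homogeneity, $\int F\,d\mu^N=0$ for $\mu=\sum_{l=1}^Nt_lP|_{A_l}$, where the $t_l\ge0$ and the Borel sets $A_l$ are arbitrary. The coefficient of $t_1\cdots t_N$ gives $\int_{A_1\times\dots\times A_N}F\,dP^N=0$. Hence $F=0$ almost surely.

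Let $\eta^2=\E\|\widetilde R_I-\widetilde U_I\|^2$. Conditioning on $\mathcal S$ gives
\[
\eta^2\ge\E\Big\|\frac1N\sum_iT(Z_i)\Big\|^2\ge\frac{\operatorname{tr}\operatorname{Cov}T(Z_1)}N.
\]
Next, let $G\sim Q$ and let $Y$ take at most $N$ values. The mutual information of $G$ and $Y$ is at most $\log N$. By the Gaussian rate--distortion bound, it is at least $\frac d2\log(d/\E\|G-Y\|^2)$. So $\E\|G-Y\|^2\ge dN^{-2/d}$. Apply this given $\mathcal S$, with $G=\widetilde R_I$ and $Y=T(Z_I)$. The triangle inequality then gives $\eta+\sqrt v\ge\sqrt d\,N^{-1/d}$.

(c) The unordered collection of the $U_i$ has density $L_z$ with respect to an unordered sample from $Q$. By data processing, every law $\nu$ in the stated class satisfies
\[
\KL(\operatorname{Law}(U)\,\|\,\nu)\ge\int L_z\log L_z\,dQ^N=\E\log L_z(U).
\]
By \eqref{eq:gibbsKL}, the Gibbs ranks attain equality. \qed

\section{Proofs of Theorems \ref{thm:stat} and \ref{thm:eff}}\label{sec:papp}

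\begin{proof}[Proof of Theorem \ref{thm:stat}]
(a) The null law is Theorem \ref{thm:main}(a). If $P_X=P_Y$, then clearly $\D_\eps=0$. Conversely, $\D_\eps=0$ implies $Q_X=Q_Y$. The density of $Q_X$ is
\[
e^{-\psi(u)}\int e^{\ip xu/\eps}e^{-\varphi(x)}\,dP_X(x),
\]
and likewise for $Q_Y$. So the measures $e^{-\varphi}P_X$ and $e^{-\varphi}P_Y$ have the same Laplace transform, which is finite everywhere by \eqref{eq:marg}. Hence $P_X=P_Y$.

(b) We have $\sum_i|c_i|=2$ and $\sum_ic_i^2=N/(mn)$. Therefore
\begin{equation}\label{eq:lip}
|\D(u)-\D(u')|\le4\ell\sum_i|c_i|\,\|u_i-u_i'\|\le4\ell\sqrt{\frac N{mn}}\,\|u-u'\|.
\end{equation}
Put $\beta=\ell\sqrt N/\min(m,n)$. By \eqref{eq:lip} and Theorem \ref{thm:main}(d), we have $\|\D(R)-\D(U)\|_{L^2}\le4\beta(2\sum_ja_j)^{1/2}$. For the sequential ranks, Theorem \ref{thm:rate}(b) also gives the bound $4\beta\sqrt{8\kappa}$.

The $U_i$ are independent, and $\sum_i\E\|U_i\|^2=Nd$. The Efron--Stein inequality and \eqref{eq:lip} give
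\[
\operatorname{Var}\D(U)\le16\ell^2\sum_ic_i^2\,\E\|U_i\|^2\le16\beta^2d.
\]
Only the diagonal terms contribute to the bias. With independent copies $U_i'$, Cauchy--Schwarz gives
\[
|\E\D(U)-\D_\eps|\le\ell\sum_ic_i^2\,\E\|U_i-U_i'\|\le2\beta\sqrt d.
\]
Adding the three errors proves (b).

(c) The ranks are smooth in $\theta$. They have a density, so they are almost surely distinct. Hence $\D(R)$ is almost surely differentiable at $\theta$. By \eqref{eq:lip} and Theorem \ref{thm:main}(b), its difference quotients have second moment at most $16\ell^2\Lambda^2N/(m\eps^2)$. Fatou's lemma gives the stated bound. Uniform integrability justifies differentiating under the expectation.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Write $R^\eps$ for the ranks with regularization $\eps$. Let $\nu_N$ be the law of $(Z_1,R_1^{\eps_N})$. By Theorem \ref{thm:main}(a), it is a coupling of $P$ and $Q$. We show that it converges weakly to the cyclically monotone coupling $\pi_0^P$.

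First let $P$ have bounded support. Since $R^\eps(z)=R^1(z/\eps)$, Theorem \ref{thm:main}(b) shows that $\E\ip z{R^\eps(z)}$ is nonincreasing in $\eps$. Fix $\eps'>0$, with entropic plan $\pi_{\eps'}$. By exchangeability, Theorem \ref{thm:main}(d) and Proposition \ref{prop:size}(a),
\[
\liminf_N\int\ip xu\,d\nu_N\ge\lim_N\E\ip{Z_1}{R_1^{\eps'}}=\int\ip xu\,d\pi_{\eps'}.
\]
As $\eps'\to0$, the right side tends to the maximum over all couplings \cite{Nutz}. Every weak limit of $\nu_N$ is therefore a maximizer, and so equals $\pi_0^P$.

For general $P$, take a ball of mass $1-\delta$, and let $P'$ be $P$ conditioned on it. Let $A$ index the observations in the ball. Given $A$, the sample $Z_A$ is i.i.d.\ from $P'$, so the previous step applies to $R(Z_A)$. By Theorem \ref{thm:main}(c),
\[
\frac1N\,\E\sum_{i\in A}\|R_i(Z)-R_i(Z_A)\|^2\le\frac2N\,\E\log\binom N{|A|}\le2\,\mathsf h(\delta),
\]
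where $\mathsf h$ is the binary entropy. Every weak limit of $\nu_N$ is thus within $O(\delta+\sqrt{\mathsf h(\delta)})$ of $\pi_0^{P'}$ in the bounded Lipschitz metric. As the ball grows, $\pi_0^{P'}\to\pi_0^P$, because cyclical monotonicity passes to weak limits and determines the coupling \cite{McCann}. Hence $\nu_N\to\pi_0^P$.

The first marginal of $\nu_N$ is always $P$. Approximating $\mathtt R_0$ in $P$-probability by continuous maps, we obtain $R_1-\mathtt R_0(Z_1)\to0$ in probability. Both terms have law $Q$, so the convergence also holds in $L^2$.

Since $K$ is conditionally positive definite, there is a map $J$ into a Hilbert space such that
\[
\D(u)=\Big\|\sum_ic_iJ(u_i)\Big\|^2,\qquad\|J(u)-J(u')\|^2=K(u,u)+K(u',u')-2K(u,u')\le2\ell\|u-u'\|.
\]
The vectors $\Delta_i=J(R_i)-J(\mathtt R_0(Z_i))$ are exchangeable, and $\sum_ic_i=0$. Therefore
\[
\frac{mn}N\,\E\Big\|\sum_ic_i\Delta_i\Big\|^2=\E\|\Delta_1\|^2-\E\ip{\Delta_1}{\Delta_2}\le4\ell\,\E\|R_1-\mathtt R_0(Z_1)\|\longrightarrow0.
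\]
The same identity with $J(R_i)$ in place of $\Delta_i$ shows that $\frac{mn}N\E\D(R)$ is bounded. This proves the last assertion under $P^N$. Adjoining independent noise preserves contiguity, so the assertion also holds under contiguous alternatives.
\end{proof}

\end{document}
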